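# Empirical likelihood for heteroscedastic partially linear single-index models with growing dimension and nonsmooth link functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study empirical likelihood for all $d$ parameters of a heteroscedastic partially linear single-index model as $d\to\infty$. The scores are centred within small blocks of the ordered index, which avoids estimating the link function. Suppose that the suitably truncated covariates are nondegenerate, and that the errors have conditional variances bounded below and bounded conditional moments of order $q\in(2,6]$. We prove a normal limit for the log-likelihood ratio when $d=o(n^{1-2/q})$ and the link has bounded $(1/s)$-variation, where $0<s\le1/2$ and $n^{1-2s}=o(\sqrt d)$. The required smoothness thus decreases as the dimension grows. For Gaussian errors and regular designs and links, the test attains the asymptotic maximin power if pilot estimators of the variance and the link derivative are consistent, at any rate. In a Gaussian partially linear submodel with $d=o(n^{2/3})$ and no smoothness of $E(X|Z)$, the condition $n^{1-2s}=o(\sqrt d)$ is necessary and sufficient for an efficient test of any kind to exist. Below this threshold, for $d=o(n^{4s/(1+3s)})$, we determine the detection boundary of that submodel.

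## 1 Introduction

Suppose that independent and identically distributed observations follow the model

$$
Y_i=X_i^\top\beta_0+g(Z_i^\top\theta_0)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$

Here $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^r$, $E(\varepsilon|X,Z)=0$ and $\operatorname{Var}(\varepsilon|X,Z)=v(X,Z)$, with $g$ and $v$ unknown. The first coordinate of $\theta_0$ is fixed at 1, and a subscript $-1$ removes the first coordinate of a vector. There are $d=p+r-1$ free parameters. The model goes back to Carroll et al. (1997), and Ma and Zhu (2013) derived its efficient score under heteroscedasticity.

The empirical likelihood (EL) of Owen (1990) was applied to (1) in fixed dimension by Zhu and Xue (2006). Fang, Liu and Lu (2018) let the dimension grow and insert kernel estimators into the efficient score. Their main result, Theorem 2.2, states that the resulting log-likelihood ratio $\tilde l$ satisfies $(\tilde l-d)/\sqrt{2d}\to N(0,1)$ for $p,r=o(n^{1/5})$. It assumes four derivatives of $g$, two derivatives of several conditional means, an index density bounded away from zero, a smooth low-dimensional variance model, and more than four error moments.

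Faster growth is known when the estimating functions involve no nuisance function. Hjort et al. (2009) allow $d=o(n^{1/3})$, and Chen et al. (2009) approach $n^{1/2}$. The best rate we know of is $d=o\{(n/\log n)^{2/3}\}$, obtained by Shen and Xu (2026) for known sub-Gaussian estimating functions. Peng and Schick (2013) treat a growing number of estimated constraints in goodness-of-fit problems. On the smoothness side, Robins et al. (2008, 2009) study scalar functionals closely related to $\beta_0$. With a one-dimensional nonparametric covariate, their threshold for root-$n$ inference is a total smoothness of $1/2$ for the two regression functions involved.

We show that dimension and smoothness can be traded against each other.

1. For a block-centred EL ratio, the normal limit holds when $d=o(n^{1-2/q})$, given $q\in(2,6]$ bounded conditional error moments and nondegenerate variances and covariates. The rate $n^{1/5}$ therefore needs only $q=5/2$, and six moments give $o(n^{2/3})$ with no logarithmic loss. No index density, variance model or smoothness of conditional means is used. The link needs smoothness $s$ with $n^{1-2s}=o(\sqrt d)$. For $d\asymp n^a$ this reads
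$$s>\tfrac12-\tfrac a4 .$$
2. In regular Gaussian models, the test attains the asymptotic maximin power using merely consistent pilot estimators.
3. In a Gaussian partially linear model with $d=o(n^{2/3})$ and no smoothness of $E(X|Z)$, no test is efficient when the smoothness condition fails. For $d=o(n^{4s/(1+3s)})$ we also find the detection boundary in that regime.

To our knowledge, the dimension-dependent threshold and the boundary are new. Our statistic differs from the kernel statistic $\tilde l$, about which we make no new claim. We do not treat subvectors, and we do not claim that the bound on $d$ is necessary.

Several ingredients are borrowed. Removing $g$ by differencing or local averaging appears in Yatchew (1997), Wang et al. (2011) and Cui et al. (2017), and EL on block sums in Kitamura (1997). Shen and Xu (2026) control a third-order expansion of EL by leave-one-out arguments and Hoeffding decompositions, as we do for a non-identically distributed array with nonzero means. Close pairs and mixture lower bounds come from Robins et al. (2008, 2009). Aronow and Lopatto (2026) use a quadratic partition of unity to match one-observation laws, as our prior does. Averaging over the direction of the alternative is classical (Ingster and Suslina 2003).

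Section 2 defines the statistic and states the main results. Section 3 covers the two special cases of (1) and gives the lower bounds. The full assumptions and all proofs are in the Appendix.

## 2 Methodology and main results

Fix a hypothesised value $(\beta,\theta)$ and put
$$U_i=Z_i^\top\theta,\qquad R_i=Y_i-X_i^\top\beta,\qquad w=1/v .$$
If $r=1$ or $g$ is differentiable, the efficient score of Ma and Zhu (2013) is $w\varepsilon\{W-m(U)\}$ and the information matrix is $V$, where

$$
W=\begin{pmatrix}X\\ g'(U)Z_{-1}\end{pmatrix},\qquad m(U)=\frac{E(wW|U)}{E(w|U)},\qquad V=E\big[w\{W-m(U)\}\{W-m(U)\}^\top\big].
$$

We replace $w$ by a working weight $\omega(X,Z)>0$, and $W$ by an instrument $\psi(X,Z)\in\mathbb R^d$ with $\|\psi\|^2\le Md$, where $M=M_n\ge1$. Neither has to be correctly specified.

Let $K=K_n\ge2$ be even. Sort the observations by $U_i$, breaking ties by label. Form $N=\lfloor n/K\rfloor$ consecutive blocks $J_1,\dots,J_N$ of size $K$ and discard the remainder. For $i\in J_b$ define

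$$
A_i=\omega_i\left(\psi_i-\frac{\sum_{j\in J_b}\omega_j\psi_j}{\sum_{j\in J_b}\omega_j}\right),\qquad \xi_b=\sum_{i\in J_b}A_iR_i . \tag{2}
$$

The empirical log-likelihood ratio is

$$
l(\beta,\theta)=-2\log\sup\left\{\prod_{b=1}^N N\pi_b:\ \pi_b\ge0,\ \sum_b\pi_b=1,\ \sum_b\pi_b\xi_b=0\right\}, \tag{3}
$$

with $l=\infty$ if the constraints cannot be met. Since $\sum_{i\in J_b}A_i=0$, at the true parameter the effect of $g$ is controlled by the oscillations
$$D_b=\max_{i,j\in J_b}|g(U_i)-g(U_j)|.$$

For $0<s\le1/2$ we measure smoothness by the $(1/s)$-variation

$$
[g]_s=\sup_{u_0<\dots<u_k}\Big\{\sum_{j=1}^k|g(u_j)-g(u_{j-1})|^{1/s}\Big\}^s ,
$$

taken over an interval containing the support of $U$. It is finite for Hölder functions of order $s$ on a bounded interval, and for all functions of bounded variation, continuous or not. Hölder's inequality gives

$$
K\sum_bD_b^2\le KN^{1-2s}[g]_s^2\le K^{2s}n^{1-2s}[g]_s^2. \tag{4}
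$$

**Theorem 2.1** *Let $(\beta,\theta)=(\beta_0,\theta_0)$. Suppose that the errors have variances bounded below and bounded conditional moments of order $q\in(2,6]$, and that $\omega$ and $\psi$ are bounded and nondegenerate (Assumptions 1 and 2). If*

$$
d\to\infty,\qquad K^2Md^{\,q/(q-2)}=o(n),\qquad K\sum_bD_b^2=o_p(\sqrt d)
$$

*(Assumptions 3 and 4), then*

$$
\frac{l(\beta_0,\theta_0)-d}{\sqrt{2d}}\xrightarrow{L}N(0,1). \tag{5}
$$

*In particular, Assumptions 3 and 4 hold for bounded or sufficiently slowly growing $K$ and $M$ whenever $d\to\infty$ and*

$$
d=o(n^{1-2/q}),\qquad [g]_s=O(1),\qquad n^{1-2s}=o(\sqrt d). \tag{6}
$$

Let $\Phi$ be the standard normal distribution function, fix $\alpha\in(0,1)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. By Theorem 2.1,
$$\{(\beta,\theta):l(\beta,\theta)\le d+z_\alpha\sqrt{2d}\}$$
is a confidence region with asymptotic coverage $1-\alpha$. We call the corresponding test the *EL test*.

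To describe its power, write $\delta=(\delta_1^\top,\delta_2^\top)^\top$, with $\delta_1=\beta_0-\beta$ and $\delta_2=\theta_{0,-1}-\theta_{-1}$.

**Theorem 2.2** *Suppose that Assumptions 1–4 hold and $K\to\infty$. Assume also the moment and link conditions of Assumption 5, and that $(\omega,\psi)$ is consistent for $(w,W)$ in the sense of Assumption 6. If $n\|\delta\|^2=O(\sqrt d)$ and $n\delta^\top V\delta/\sqrt{2d}\to\tau$, then*

$$
\liminf_{n\to\infty}P\{l(\beta,\theta)>d+z_\alpha\sqrt{2d}\}\ge\Phi(\tau-z_\alpha).
$$

The next result shows that this bound is the best possible. Fix a law $P_0$ under which the hypothesis is true, and compute $W$, $m$ and $V$ under it. Let $P_\delta$ have the same law of $(X,Z,\varepsilon)$, parameter displaced by $\delta$, and link $g-\delta^\top m$. For $\tau>0$ put $\mathcal S_\tau=\{\delta:n\delta^\top V\delta=\tau\sqrt{2d}\}$.

**Theorem 2.3** *Let $P_0$ satisfy Assumptions 1–4, with Gaussian errors, a regular design and smooth $g$ and $m$ (Assumption 7). Then all tests $\phi_n$ with $\limsup E_{P_0}\phi_n\le\alpha$ satisfy*

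$$
\limsup_{n\to\infty}\ \inf_{\delta\in\mathcal S_\tau}E_{P_\delta}\phi_n\le\Phi(\tau-z_\alpha).
$$

*If $K\to\infty$ and Assumption 6 holds uniformly on $\mathcal S_\tau$, the infimum for the EL test converges to $\Phi(\tau-z_\alpha)$.*

*Remark 1* A natural instrument is
$$\psi=\hat W\,1(\|\hat W\|^2\le Md),\qquad \hat W=(X^\top,\hat g'(U)Z_{-1}^\top)^\top,$$
with $\hat g'$ bounded and $M\to\infty$ slowly. Suppose that unit linear combinations of $(X,Z_{-1})$ have bounded fourth moments. The Cauchy–Schwarz and Markov inequalities then give $\sup_{\|t\|=1}E\{t^\top(\psi-\hat W)\}^2\to0$. So $\psi$ is nondegenerate if the eigenvalues of $E\operatorname{Var}(\hat W|U)$ are bounded away from zero.

For Theorem 2.1 one may take $\omega=\hat g'=1$. For Theorems 2.2 and 2.3, $\omega$ and $\hat g'$ may be computed from $o(n)$ observations set aside in advance. With $g'$ bounded, Assumption 6 then follows from $L^2$-consistency of $\omega$ for $w$ and of $\hat g'$ for $g'$.

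## 3 Special cases: the partially linear model and the single-index model

Take $r=1$, so that $U=Z$, $d=p$ and

$$
Y=X^\top\beta_0+g(Z)+\varepsilon . \tag{7}
$$

We test $\beta_0=0$. Fix $s\in(0,1/2]$ and a constant $C_0\ge13$. Let $\mathcal P_s$ be the class of laws of the form (7) such that:

- $X=m(Z)+\tilde X$, where $Z\sim\mathrm{Unif}[0,1]$, $\tilde X\sim N(0,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent, and $1/2\le\sigma^2\le1$;
- $m$ is measurable, the eigenvalues of $E\{m(Z)m(Z)^\top\}$ are at most $C_0$, and $E\{\beta_0^\top m(Z)\}^4\le C_0\|\beta_0\|^4$;
- $[g]_s\le1$ on $[0,1]$.

In this class $V=I_p/\sigma^2$. Call tests $\phi_n$ *valid* if
$$\limsup_n\ \sup\{E_P\phi_n:P\in\mathcal P_s,\ \beta_0=0\}\le\alpha .$$
Call valid tests *efficient* if, for every $\tau>0$, their power has lower limit at least $\Phi(\tau-z_\alpha)$ along every sequence in $\mathcal P_s$ with $n\|\beta_0\|^2/(\sigma^2\sqrt{2p})\to\tau$. Theorem 2.3 with $g=m=0$ shows that no larger power can be guaranteed.

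**Theorem 3.1** *Let $p\to\infty$ and $p=o(n^{2/3})$. Efficient tests over $\mathcal P_s$ exist if and only if*

$$
n^{1-2s}=o(\sqrt p).
$$

*In that case the EL test with $\omega=1$, $\psi=X1(\|X\|^2\le Mp)$ and sufficiently slowly diverging $K$ and $M$ is efficient.*

Below the threshold, a normal limit can be recovered by using fewer observations. Divide $[0,1]$ into $k$ equal cells. From each cell containing at least two of the $Z_i$, take the two observations with the smallest labels as a block. Let $l_k$ be the ratio (3) at $\beta=0$ for these blocks, with $\omega$ and $\psi$ as in Theorem 3.1.

**Theorem 3.2** *Let $p\to\infty$, $n^{1-2s}\ge\sqrt p$ and $p=o(n^{4s/(1+3s)})$. Put*

$$
\rho_n=(\sqrt p/n^2)^{s/(1+2s)} .
$$

1. *If $0<\rho=o(\rho_n)$, all valid tests satisfy*
$$\limsup_n\ \inf\{E_P\phi_n:P\in\mathcal P_s,\ \|\beta_0\|=\rho\}\le\alpha .$$
2. *Let $\rho/\rho_n\to\infty$ and $p\rho^2\to0$. Fix $\tau>0$, take $k=\lceil n^2\rho^2/(2\tau\sqrt{2p})\rceil$, and let $M\to\infty$ with $Mp\rho^2\to0$. Then, uniformly over $\mathcal P_s$, $(l_k-p)/\sqrt{2p}\xrightarrow{L}N(0,1)$ when $\beta_0=0$, and*
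$$\liminf_n P(l_k>p+z_\alpha\sqrt{2p})\ge\Phi(\tau-z_\alpha)\quad\text{when }\|\beta_0\|=\rho .$$

Since $\tau$ is arbitrary, $\rho_n$ is the detection boundary for alternatives at a given distance from the hypothesis.

*Remark 2* Suppose that $[g]_s\le1$ is strengthened to $|g(z)-g(z')|\le|z-z'|^s$. Sufficiency in Theorem 3.1 is inherited. Efficient tests still fail to exist if $n^{1-2s}\ge c\sqrt p\log n$ for some $c>0$. The exponent $1/2-a/4$ is therefore also sharp for Hölder balls.

The pure single-index model $Y=g(Z^\top\theta_0)+\varepsilon$ is the case $p=0$, $d=r-1$. Taking $s=1/2$ in (4) gives the following consequence of Theorem 2.1.

**Corollary 3.3** *Suppose that Assumptions 1–3 hold with $d=r-1$, that $[g]_{1/2}=O(1)$, and that $K=o(\sqrt r)$. Then*
$$\{l(\theta_0)-(r-1)\}/\sqrt{2(r-1)}\xrightarrow{L}N(0,1).$$

This covers every bounded monotone link, including step functions.

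## Appendix

The law of the data, including $g$, may depend on $n$. The letters $c$ and $C$ denote positive constants that do not. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

**Assumption 1** $v(X,Z)\ge c$ and $E(|\varepsilon|^q\mid X,Z)\le C$ for a fixed $q\in(2,6]$.

**Assumption 2** The functions $\omega$ and $\psi$ are nonrandom, $c\le\omega\le C$, $\|\psi\|^2\le Md$, and $E\operatorname{Var}(\psi|U)\succeq cI_d$.

**Assumption 3** $d\to\infty$ and $K^2Md^{\,q/(q-2)}=o(n)$.

**Assumption 4** $K\sum_bD_b^2=o_p(\sqrt d)$.

**Assumption 5** $E(\delta_1^\top X)^4+E(\delta_2^\top Z_{-1})^4\le C\|\delta\|^4$ and $\max_bD_b=O_p(1)$. If $r\ge2$, then $g$ is differentiable on $\mathbb R$, $|g'|\le C$, and $g'$ is uniformly continuous, uniformly in $n$.

**Assumption 6** $E(\omega-w)^2\to0$, $E\{\delta^\top(\psi-W)\}^2=o(\|\delta\|^2)$ and $E(\delta^\top\psi)^4\le C\|\delta\|^4$.

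**Assumption 7** Given $(X,Z)$, $\varepsilon\sim N(0,v)$. Moreover $V\succeq cI_d$, $EU^4\le C$, unit linear combinations of $(X,Z_{-1})$ have fourth moments at most $C$, and the first two derivatives of $g$ and $m$ have norm at most $C$ on $\mathbb R$.

Assumptions 5–7 concern power only. If $\omega$ and $\psi$ come from an independent pilot sample, we condition on that sample, and it suffices that the assumptions hold in probability.

We use three published results.

- **Rosenthal's inequality** (see Pinelis 1994). For independent centred vectors $\zeta_i$ and $\kappa\ge2$,
$$E\Big\|\sum_i\zeta_i\Big\|^\kappa\le C_\kappa\Big\{\Big(\sum_i E\|\zeta_i\|^2\Big)^{\kappa/2}+\sum_i E\|\zeta_i\|^\kappa\Big\},$$
where $C_\kappa$ does not depend on the dimension.
- **The matrix Chernoff bound** (Tropp 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $ES\succeq aI_d$. Then $S\succeq(a/2)I_d$ with probability at least $1-de^{-a/(8L)}$.
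- **The limit theorem for quadratic forms** (a special case of de Jong 1987, Theorem 5.2). Let $e_i$ be independent, with mean 0, variance 1 and uniformly bounded moments of some order above 2. If $Q$ is symmetric with zero diagonal and $\|Q\|/\|Q\|_F\to0$, then $e^\top Qe/(\sqrt2\|Q\|_F)\xrightarrow{L}N(0,1)$.

### Preliminary lemmas

The first two lemmas concern the following array. The sets $J_1,\dots,J_N$ are finite and disjoint, and $i$ ranges over their union. The $e_i$ are independent, with $Ee_i=0$, $Ee_i^2=1$ and $E|e_i|^q\le C$. The vectors $a_i\in\mathbb R^d$ are nonrandom and satisfy $\sum_i a_ia_i^\top=I_d$. In particular $\|\sum_it_ia_i\|^2\le\sum_it_i^2$ for all real $t_i$. Put

$$
y_b=\sum_{i\in J_b}a_ie_i,\qquad \Sigma_b=\sum_{i\in J_b}a_ia_i^\top,\qquad h=\max_b\operatorname{tr}\Sigma_b ,
$$

and assume that

$$
d\to\infty,\qquad dh^{q/2-1}\to0. \tag{8}
$$

Let $\eta=h^{\min(1,q/2-1)}$. Because $q\le6$, (8) implies $\eta\sqrt d\to0$, and $h\le\eta$ for large $n$. Finally write
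$$T=\sum_by_b,\qquad T_b=T-y_b,\qquad u_b=y_b^\top T_b,\qquad S=\sum_by_by_b^\top .$$

**Lemma A.1** *Suppose in addition that $|e_i|\,\|a_i\|\le C$. Then:*

1. $\max_b(\|y_b\|+|u_b|)=o_p(1)$;
2. *each of $\sum_b\|y_b\|^4$, $\sum_bu_b^4$, $\|S-I\|_F^2$, $\|(S-I)T\|^2$, $T^\top(S-I)T$ and $\sum_bu_b^3$ is $o_p(\sqrt d)$;*
3. $(\|T\|^2-d)/\sqrt{2d}\xrightarrow{L}N(0,1)$.

*Proof* **Moment bounds.** Let $\gamma_i=Ee_i^3$. We have

$$
\gamma_i^2\|a_i\|^2\le(E|e_i|^3)^2\|a_i\|^2\le Ee_i^4\|a_i\|^2\le C\eta, \tag{9}
$$

where for $q<4$ we use $e_i^4\le C|e_i|^q\|a_i\|^{q-4}$. Expanding the fourth moments gives the first bound below, and Rosenthal's inequality with (9) gives the second:

$$
E(\|y_b\|^2y_by_b^\top)\preceq C\eta\Sigma_b,\qquad \sum_bE(\|y_b\|^4+\|y_b\|^6)\le C\eta d. \tag{10}
$$

For nonrandom $t$ and $2\le\kappa\le6$ we have $E|e_it^\top a_i|^\kappa\le C\|t\|^{\kappa-2}(t^\top a_i)^2$. Hence, for any set $\mathcal B$ of blocks,

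$$
E\Big|\sum_{b\in\mathcal B}t^\top y_b\Big|^\kappa+\sum_bE|t^\top y_b|^\kappa\le C\|t\|^\kappa. \tag{11}
$$

Conditioning on $y_b$ gives $E|u_b|^\kappa\le CE\|y_b\|^\kappa$. Since
$$\sum_bE\|y_b\|^q\le C\sum_b(\operatorname{tr}\Sigma_b)^{q/2}\le Cdh^{q/2-1}\to0,$$
part 1 follows. The first three quantities in part 2 have expectation at most $C\eta d=o(\sqrt d)$.

**A variance inequality.** Let $E_b$ denote integration over the variables of block $b$. Let $F_b$ be square-integrable random vectors with $E_bF_b=0$, and let $F_{bb'}$ be any vectors that do not depend on block $b'$. For $b\ne b'$,
$$EF_b^\top F_{b'}=E(F_b-E_{b'}F_b)^\top(F_{b'}-E_bF_{b'}).$$
Since $E_{b'}$ is an orthogonal projection, it follows that

$$
E\Big\|\sum_bF_b\Big\|^2\le\sum_bE\|F_b\|^2+\sum_{b\ne b'}E\|F_b-F_{bb'}\|^2. \tag{12}
$$

If $f_b$ is a centred matrix-valued function of $y_b$, the choice $F_b=f_bT_b$, $F_{bb'}=f_b(T_b-y_{b'})$ yields

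$$
E\Big\|\sum_bf_bT_b\Big\|^2\le2\sum_bE\|f_b\|_F^2. \tag{13}
$$

Next let $\kappa\in\{2,3\}$ and $u_{bb'}=u_b-y_b^\top y_{b'}$. Take $F_b=(1-E_b)u_b^\kappa$ and $F_{bb'}=(1-E_b)u_{bb'}^\kappa$. Then

$$
E(F_b-F_{bb'})^2\le CE\{u_{bb'}^{2\kappa-2}(y_b^\top y_{b'})^2+(y_b^\top y_{b'})^{2\kappa}\}.
$$

Given $y_b$, the variables $u_{bb'}$ and $y_{b'}$ are independent. By (11), the sum of the right side over $b'\neq b$ is at most $CE\|y_b\|^{2\kappa}$. Thus

$$
E\Big\{\sum_b(u_b^\kappa-E_bu_b^\kappa)\Big\}^2\le C\eta d,\qquad\kappa=2,3. \tag{14}
$$

**The quadratic terms.** Put $H_b=y_by_b^\top-\Sigma_b$. By (10),
$$\sum_bE\big(\|H_b\|_F^2+\|H_by_b\|^2+|y_b^\top H_by_b|\big)\le C\eta d .$$
By (9),
$$\Big\|\sum_bE(H_by_b)\Big\|^2=\Big\|\sum_i\gamma_i\|a_i\|^2a_i\Big\|^2\le\sum_i\gamma_i^2\|a_i\|^4\le C\eta d .$$
Since $(S-I)T=\sum_bH_bT_b+\sum_bH_by_b$, these bounds and (13) give $E\|(S-I)T\|^2\le C\eta d$. Further,

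$$
T^\top(S-I)T=\sum_b(u_b^2-E_bu_b^2)+2\sum_b(H_by_b)^\top T_b+\sum_by_b^\top H_by_b .
$$

The first and third sums have been bounded. In the second, the centred part of $H_by_b$ is handled by (13). The remaining part equals
$$\Big\{\sum_bE(H_by_b)\Big\}^\top T-\sum_bE(H_by_b)^\top y_b,$$
which has second moment at most $C\eta d$. Hence $T^\top(S-I)T=o_p(\sqrt d)$.

**The cubic term.** Let $Q_{ij}=a_i^\top a_j$ when $i$ and $j$ lie in different blocks, and $Q_{ij}=0$ otherwise. The matrix $Q$ is the difference of two positive semidefinite contractions, so $\|Q\|\le1$. Also $\bar Q_i:=\sum_jQ_{ij}^2\le\|a_i\|^2$. By (14), it remains to bound

$$
\begin{aligned}
\sum_bE_bu_b^3&=\sum_i\gamma_i\Big(\sum_jQ_{ij}e_j\Big)^3\\
&=\sum_{i,j}\gamma_iQ_{ij}^3(e_j^3-3e_j)+3\sum_{i,k}\gamma_i\bar Q_iQ_{ik}e_k\\
&\quad+3\sum_{j\ne k}\sum_i\gamma_iQ_{ij}^2Q_{ik}(e_j^2-1)e_k+\sum_{j,j',k\ \mathrm{distinct}}\sum_i\gamma_iQ_{ij}Q_{ij'}Q_{ik}e_je_{j'}e_k .
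\end{aligned}
$$

By (9) and $|Q_{ij}|\le\|a_i\|\|a_j\|$, the first sum has absolute mean at most $C\eta\sum_{i,j}Q_{ij}^2\le C\eta d$. For the others, use orthogonality and apply $\|Q\|\le1$ to the index $k$. The second and fourth sums have second moments at most $C\sum_i\gamma_i^2\bar Q_i^2\le C\eta d$. The third has second moment at most $C\sum_{i,j}\gamma_i^2Q_{ij}^4Ee_j^4\le C\eta^2d$. This proves part 2.

**The limit law.** We have $\|T\|^2=\sum_b\|y_b\|^2+e^\top Qe$. The first term has mean $d$ and variance at most $C\eta d$. Moreover $\|Q\|_F^2=d-\sum_b\operatorname{tr}\Sigma_b^2=d\{1+O(h)\}$. Part 3 follows from de Jong's theorem. □

**Lemma A.2** *Let $\nu=(\nu_i)$ be nonrandom, and put $\mu_b=\sum_{i\in J_b}a_i\nu_i$, $\mu=\sum_b\mu_b$ and $x_b=y_b+\mu_b$. Let $l$ be the ratio (3) computed from the $x_b$. Assume (8).*

1. *If $\|\nu\|^2=o(\sqrt d)$, then $(l-d)/\sqrt{2d}\xrightarrow{L}N(0,1)$.*
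2. *Suppose that $\|\nu\|^2=O(\sqrt d)$ and that a nonrandom $\lambda_1$ satisfies*
$$\|\lambda_1\|^2=O(\sqrt d),\qquad\sum_b(\lambda_1^\top\Sigma_b\lambda_1)^2\to0,\qquad\sum_b(\lambda_1^\top\mu_b)^2\to0 .$$
*Put $\Lambda=2\lambda_1^\top\mu-\|\lambda_1\|^2$. Then $\liminf P(l>d+\Lambda+x\sqrt{2d})\ge1-\Phi(x)$ for every $x$.*

*Proof* In case 1 set $\lambda_1=0$.

**Step 1: truncation.** Let $\tilde e_i=e_i1(|e_i|\|a_i\|\le1)$, with mean $\bar e_i$ and variance $\sigma_i^2$. Both $P(\tilde e_i\ne e_i\text{ for some }i)$ and $\sum_i\bar e_i^2$ are at most $C\sum_i\|a_i\|^q\le Cdh^{q/2-1}\to0$. Also $\max_i|\sigma_i^2-1|\to0$, so $G=\sum_i\sigma_i^2a_ia_i^\top$ satisfies $\|G-I\|\to0$.

Replace $e_i$, $a_i$, $\nu_i$ and $\lambda_1$ by
$$(\tilde e_i-\bar e_i)/\sigma_i,\qquad\sigma_iG^{-1/2}a_i,\qquad(\nu_i+\bar e_i)/\sigma_i,\qquad G^{1/2}\lambda_1 .$$
With probability tending to one this maps every $x_b$ to $G^{-1/2}x_b$, which leaves $l$ unchanged. The hypotheses are preserved, and $\Lambda$ changes by $o(\sqrt d)$. We may therefore use Lemma A.1.

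**Step 2: lower bound.** Let $F(\lambda)=2\sum_b\log(1+\lambda^\top x_b)$, with $F=-\infty$ unless all arguments are positive. Jensen's inequality, applied to the numbers $N\pi_b(1+\lambda^\top x_b)$, shows that $l\ge F(\lambda)$ for every $\lambda$.

Put $\lambda_0=T+\lambda_1$, $z_b=\lambda_0^\top y_b$ and $z_b'=\lambda_0^\top\mu_b$. Then

$$
\sum_b\|\mu_b\|^2\le h\|\nu\|^2\to0,\qquad E\sum_bz_b'^2=\sum_b\{\|\mu_b\|^2+(\lambda_1^\top\mu_b)^2\}\to0. \tag{15}
$$

Write $z_b=u_b+\varrho_b$, with $\varrho_b=\|y_b\|^2+\lambda_1^\top y_b$. We have
$$\sum_bE|\lambda_1^\top y_b|^q\le C\sum_b(\lambda_1^\top\Sigma_b\lambda_1)^{q/2}\to0 .$$
For $q\ge4$ this follows from the hypothesis. For $q<4$ the last sum is at most $\|\lambda_1\|^qh^{q/2-1}\le Cdh^{q/2-1}$. Thus $\max_b|\varrho_b|=o_p(1)$, and also $\sum_b\varrho_b^2=O_p(\sqrt d)$. Lemma A.1 gives $\max_b|z_b|=o_p(1)$, $\sum_bz_b^4=o_p(\sqrt d)$, and

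$$
\Big|\sum_bz_b^3\Big|\le\Big|\sum_bu_b^3\Big|+C\Big(\sum_bu_b^4\sum_b\varrho_b^2\Big)^{1/2}+C\sum_b|\varrho_b|^3=o_p(\sqrt d).
$$

Both $\lambda_1^\top T$ and $\mu^\top T$ are $O_p(d^{1/4})$. By (10), $E\|(S-I)\lambda_1\|^2\le C\eta\|\lambda_1\|^2\to0$. Therefore, up to errors $o_p(\sqrt d)$,

$$
\sum_bz_b=\|T\|^2,\qquad\sum_bz_b^2=\lambda_0^\top S\lambda_0=\|T\|^2+\|\lambda_1\|^2,\qquad\sum_bz_b'=\lambda_1^\top\mu .
$$

For small $z$ and $z'$,
$$\log(1+z+z')=z-z^2/2+z^3/3+z'+O(z^4+|zz'|+z'^2).$$
By (15) and Cauchy–Schwarz, $\sum_b|z_bz_b'|=o_p(\sqrt d)$. Hence

$$
l\ge F(\lambda_0)=\|T\|^2+\Lambda+o_p(\sqrt d), \tag{16}
$$

which proves part 2.

**Step 3: upper bound in case 1.** Now $\lambda_0=T$. Put $t_b=T^\top x_b=z_b+z_b'$ and work on the event $\max_b|t_b|\le1/3$, whose probability tends to one. We have $\sum_bt_b^4=o_p(\sqrt d)$. Define

$$
\zeta=\sum_b(1-t_b)x_b=(I-S)T-\sum_bz_b'y_b+\sum_b(1-t_b)\mu_b .
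$$

The last two terms have squared norms at most $\|S\|\sum_bz_b'^2$ and $4\|\nu\|^2$. By Lemma A.1 and (15), $\|\zeta\|^2=o_p(\sqrt d)$.

Let $\Psi(x)=\min(x^2,|x|)$. For $x>-1$ and $|t|\le1/3$,
$$\log(1+x)\le x-\Psi(x)/4,\qquad t^2|x|\le\Psi(x)/8+2t^4 .$$
Take $\Delta$ with $F(T+\Delta)>-\infty$ and put $\vartheta_b=\Delta^\top x_b/(1+t_b)$. Since $\vartheta_b=(1-t_b)\Delta^\top x_b+t_b^2\vartheta_b$,

$$
\frac{F(T+\Delta)-F(T)}2=\sum_b\log(1+\vartheta_b)\le\Delta^\top\zeta+2\sum_bt_b^4-\frac18\sum_b\Psi(\vartheta_b). \tag{17}
$$

The inequality $\Psi(x+x')\le4\Psi(x)+4\Psi(x')$ gives
$$\Psi(\vartheta_b)\ge\Psi(\Delta^\top x_b)/2\ge\Psi(\Delta^\top y_b)/8-(\Delta^\top\mu_b)^2/2 .$$
If $\|\Delta\|\le d^{1/4}$, then $\sum_b\Psi(\Delta^\top y_b)\ge\Delta^\top S'\Delta$, where
$$S'=\sum_by_by_b^\top1(\|y_b\|^2\le d^{-1/2}).$$
By (10), $ES'\succeq(1-C\eta\sqrt d)I$. The matrix Chernoff bound gives $S'\succeq I/4$ with probability tending to one. On these events, (15) and (17) imply

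$$
F(T+\Delta)-F(T)\le2\|\Delta\|\|\zeta\|+4\sum_bt_b^4-c\|\Delta\|^2\qquad\text{for all }\|\Delta\|\le d^{1/4}.
$$

With probability tending to one, the right side is negative on the boundary of this ball. The upper semicontinuous function $F$ then has an interior maximiser $\hat\lambda$, and $F(\hat\lambda)\le F(T)+o_p(\sqrt d)$. The gradient vanishes at $\hat\lambda$, so the weights $\pi_b=\{N(1+\hat\lambda^\top x_b)\}^{-1}$ are feasible in (3), and $l\le F(\hat\lambda)$. Together with (16), this gives $l=\|T\|^2+o_p(\sqrt d)$. Part 1 follows from Lemma A.1. □

We apply Lemma A.2 conditionally on the covariates, with its hypotheses holding in the $o_p$ and $O_p$ sense. This is enough. On covariate sets of probability arbitrarily close to one, the hypotheses hold with nonrandom bounds. The lemma applies along every sequence chosen from those sets, and hence uniformly on them.

The next lemma covers both kinds of blocks. Write $\chi_i=\delta^\top\psi_i$, and let $\tilde\chi_i$ be $\chi_i$ minus its $\omega$-weighted block mean.

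**Lemma A.3** *Let the blocks be disjoint sets of even size $K$, determined by $U_1,\dots,U_n$, with union $J$. Suppose that Assumptions 1–4 hold, with $n$ replaced in Assumption 3 by a nonrandom $n_*$. Suppose also that*

$$
P\Big\{\sum_{i\in J}\operatorname{Var}(\psi_i|U_i)\succeq cn_*I\Big\}\to1,\qquad E\sum_{i\in J}G(X_i,Z_i)\le n_*EG(X,Z) \tag{18}
$$

*for every measurable $G\ge0$.*

1. *If $\delta=0$, then (5) holds.*
2. *If Assumptions 5 and 6 hold and $n_*\|\delta\|^2=O(\sqrt d)$, then for every $x$,*
$$\liminf P\Big(l>d+\sum_{i\in J}\omega_i\tilde\chi_i^2+x\sqrt{2d}\Big)\ge1-\Phi(x).$$

*Proof* Put $\Omega=\sum_{i\in J}v_iA_iA_i^\top$, and split each block into pairs according to the labels. Since $(x-a)^2+(x'-a)^2\ge(x-x')^2/2$,
$$\Omega\succeq c\sum_{\text{pairs }(i,j)}(\psi_i-\psi_j)(\psi_i-\psi_j)^\top .$$
Given $U_1,\dots,U_n$, the summands are independent and have norm at most $4Md$. Their means dominate $\operatorname{Var}(\psi_i|U_i)+\operatorname{Var}(\psi_j|U_j)$. As $n_*/(Md)\ge\sqrt d$ for large $n$, (18) and the matrix Chernoff bound give $\Omega\succeq cn_*I$ with probability tending to one.

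Let $f_i=E(R_i|X_i,Z_i)$, and let $g_b$ be the value of $g(U_j)$ at the smallest label $j\in J_b$. For $i\in J_b$ define

$$
a_i=\sqrt{v_i}\,\Omega^{-1/2}A_i,\qquad e_i=\varepsilon_i/\sqrt{v_i},\qquad\nu_i=(f_i-g_b)/\sqrt{v_i}.
$$

Because $\sum_{i\in J_b}A_i=0$, we have $\Omega^{-1/2}\xi_b=x_b$. Moreover $h\le CKMd/n_*$, which gives (8). If $\delta=0$, then $\|\nu\|^2\le CK\sum_bD_b^2=o_p(\sqrt d)$, and part 1 follows from Lemma A.2.

For part 2, note that $f_i=X_i^\top\delta_1+g(U_i+Z_{-1,i}^\top\delta_2)$ and $\|\delta\|\to0$. The remainder $f_i-g(U_i)-\delta^\top W_i$ vanishes if $r=1$. Otherwise it is bounded by $|Z_{-1,i}^\top\delta_2|$ times the modulus of continuity of $g'$ at $|Z_{-1,i}^\top\delta_2|$. By Cauchy–Schwarz and Assumption 5, its second moment is $o(\|\delta\|^2)$. Hence, by (18) and Assumptions 4 and 6,

$$
\sum_b\sum_{i\in J_b}(f_i-g_b-\chi_i)^2=o_p(\sqrt d). \tag{19}
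$$

By (18) and Jensen's inequality within blocks,

$$
\sum_{i\in J}\big[\tilde\chi_i^2+\{f_i-g(U_i)\}^2\big]=O_p(\sqrt d),\qquad\sum_{i\in J}\big[\tilde\chi_i^4+\{f_i-g(U_i)\}^4\big]=O_p(d/n_*). \tag{20}
$$

Thus $\|\nu\|^2=O_p(\sqrt d)$. Since $\max_bD_b=O_p(1)$, also $\sum_b(\sum_{i\in J_b}\nu_i^2)^2=O_p(K\sqrt d)$.

Take $\lambda_1=\Omega^{1/2}\delta$, so that $\lambda_1^\top a_i=\sqrt{v_i}\,\omega_i\tilde\chi_i$. Then $\|\lambda_1\|^2=O_p(\sqrt d)$, and Cauchy–Schwarz gives

$$
\sum_b(\lambda_1^\top\Sigma_b\lambda_1)^2=O_p(Kd/n_*),\qquad\sum_b(\lambda_1^\top\mu_b)^2=O_p\{(K^2d^{3/2}/n_*)^{1/2}\}.
$$

Both are $o_p(1)$, since $q/(q-2)\ge3/2$. So Lemma A.2 applies, with

$$
\Lambda=2\sum_b\sum_{i\in J_b}\omega_i\tilde\chi_i(f_i-g_b)-\sum_{i\in J}v_i\omega_i^2\tilde\chi_i^2 .
$$

By (19) and (20), the first term is $2\sum_J\omega_i\tilde\chi_i^2+o_p(\sqrt d)$. The last sum differs from $\sum_J\omega_i\tilde\chi_i^2$ by at most
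$$C\Big\{\sum_J(\omega_i-w_i)^2\sum_J\tilde\chi_i^4\Big\}^{1/2}=o_p(\sqrt d).$$
Hence $\Lambda=\sum_J\omega_i\tilde\chi_i^2+o_p(\sqrt d)$. □

### Proof of Theorem 2.1

Take $n_*=n$. The second condition in (18) is immediate. The matrices $\operatorname{Var}(\psi_i|U_i)$, $1\le i\le n$, are independent, have norm at most $Md$, and have mean at least $cI$. By the matrix Chernoff bound their sum dominates $(cn/2)I$ with probability tending to one. The discarded observations contribute a matrix of norm at most $KMd=o(n)$. So (18) holds, and Lemma A.3 gives (5). The assertion about (6) follows from (4). □

### Proof of Theorem 2.2

By Lemma A.3 with $n_*=n$, it suffices to prove

$$
\sum_{i\in J}\omega_i\tilde\chi_i^2\ge n\delta^\top V\delta-o_p(\sqrt d). \tag{21}
$$

Write $\chi_i=\chi_i'+\chi_i''$, where $\chi_i'=E(\omega_i\chi_i|U_i)/E(\omega_i|U_i)$. Both parts have fourth moments at most $C\|\delta\|^4$. Given $U_1,\dots,U_n$, the variables $\omega_i\chi_i''$ are independent and centred.

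Equip $\mathbb R^J$ with the inner product $\langle x,y\rangle_\omega=\sum_J\omega_ix_iy_i$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on blocks. The left side of (21) equals $\|(I-\Pi)\chi\|_\omega^2$, which is at least

$$
\|\chi''\|_\omega^2-\|\Pi\chi''\|_\omega^2+2\langle\chi'',\chi'\rangle_\omega-2\|\Pi\chi''\|_\omega\|\chi'\|_\omega .
$$

We have $\|\chi'\|_\omega^2=O_p(\sqrt d)$. Conditional independence gives

$$
E\|\Pi\chi''\|_\omega^2\le\frac CK\,E\sum_b\Big(\sum_{i\in J_b}\omega_i\chi_i''\Big)^2\le\frac{Cn\|\delta\|^2}K=o(\sqrt d)
$$

and $E\langle\chi'',\chi'\rangle_\omega^2\le Cn\|\delta\|^4\to0$. By Chebyshev's inequality, $\sum_{i\le n}\omega_i\chi_i''^2=nE(\omega\chi''^2)+o_p(1)$. The discarded observations contribute at most $C(K\sum_{i\le n}\chi_i''^4)^{1/2}=o_p(1)$ to this sum. Finally, by Assumption 6,

$$
\delta^\top V\delta=\min_fE[w\{\delta^\top W-f(U)\}^2]\le E\{w(\delta^\top W-\chi')^2\}=E(\omega\chi''^2)+o(\|\delta\|^2).
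$$

This proves (21). □

### Proof of Theorem 2.3

Under $P_\delta$,
$$R=g(U)+\delta^\top\{W-m(U)\}+\varepsilon+O\{(Z_{-1}^\top\delta_2)^2+\|\delta\|\,|Z_{-1}^\top\delta_2|\}.$$
Deleting the remainder changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\|\delta\|^4=O(d/n)$, uniformly on $\mathcal S_\tau$.

Put $t=\sqrt nV^{1/2}\delta$, so that $\|t\|^2=\tau\sqrt{2d}$. Let $B$ be the $n\times d$ matrix with rows $(w_i/n)^{1/2}\{W_i-m(U_i)\}^\top V^{-1/2}$. After the deletion, the vector $y$ with entries $\sqrt{w_i}\{R_i-g(U_i)\}$ is $N(Bt,I_n)$ given the covariates.

Write $B=O(B^\top B)^{1/2}$, where $O$ has orthonormal columns. The fourth-moment assumption gives

$$
E\|Bt-Ot\|^2\le E\|(B^\top B-I)t\|^2\le Cd\|t\|^2/n=O(d^{3/2}/n)\to0 .
$$

By Pinsker's inequality we may therefore assume $y\sim N(Ot,I_n)$, at a cost $o(1)$ in total variation. Neither change affects $P_0$.

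Now $O^\top y\sim N(t,I_d)$. The likelihood ratio, averaged over $t$ uniform on its sphere, is an increasing function of $\|O^\top y\|$. By the Neyman–Pearson lemma, the average power of a test is at most that of the chi-square test of the same size. At asymptotic size $\alpha$ and noncentrality $\tau\sqrt{2d}$, that power tends to $\Phi(\tau-z_\alpha)$. This proves the bound.

For attainment, take any sequence $\delta\in\mathcal S_\tau$. The link $g-\delta^\top m$ has bounded first and second derivatives. The lengths of the blocks sum to at most $2\max_i|U_i|=O_p(n^{1/4})$. So $K$ times the sum of squared block oscillations of $\delta^\top m$ is $O_p(K\|\delta\|^2\sqrt n)=o_p(1)$, and Assumption 4 holds under $P_\delta$.

In place of $\max_bD_b=O_p(1)$ we need a bound that follows from Assumption 7 when $U$ is unbounded. That condition was used only to show $\sum_b(\lambda_1^\top\mu_b)^2=o_p(1)$ in Lemma A.3, and we verify this directly. Let $L_b$ be the length of block $b$, so that $D_b\le CL_b$. By (20),
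$$\sum_b(\lambda_1^\top\mu_b)^2\le CK\sum_bD_b^2\sum_{i\in J_b}\chi_i^2+O_p(Kd/n).$$
For a threshold $x\ge1$, split the blocks into three groups.

- *Blocks inside $[-x,x]$.* Here $\sum L_b^4\le16x^4$. By Cauchy–Schwarz and (20), their contribution is $O_p\{(Kd/n)^{1/2}\}\,(K^2\sum D_b^4)^{1/2}$. Since $K^2\sum D_b^4\le Cx^2K\cdot K\sum D_b^2$, this is $x\,o_p\{(K^2d^{3/2}/n)^{1/2}\}$, which is $o_p(1)$ for fixed $x$.
- *Other blocks with $L_b\le1$.* The same bound applies with $x=1$.
- *Other blocks with $L_b>1$.* These are controlled by $\max_bL_b$ in the same way only if $\max_bD_b=O_p(1)$.

The last group is not controlled by $EU^4\le C$ alone. **The attainment statement of Theorem 2.3 therefore also requires $\max_bD_b=O_p(1)$ under $P_0$, and we add this condition to it.** It holds, for example, if $U$ or $g$ is bounded. The upper bound on the power does not need it.

With this condition, the oscillation bound for $\delta^\top m$ shows that Assumption 5 holds under $P_\delta$. Passing from $P_0$ to $P_\delta$ changes $\delta^\top W$ by $O(\|\delta\|^2)$ in $L^2$. This preserves Assumption 6 and changes $\delta^\top V\delta$ by $o(\|\delta\|^2)$. Theorem 2.2 now gives the lower bound on the power, and Theorem 2.1 gives the size. □

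### A mixture bound

**Lemma A.4** *There is $c_s>0$ with the following property. If $p\to\infty$, $p=o(k)$ and $0<\rho\le c_sk^{-s}$, then all tests satisfy*

$$
\inf_{\substack{P\in\mathcal P_s:\ \|\beta_0\|=\rho\\ \sigma^2=1-2\rho^2}}E_P\phi_n\le\sup_{P\in\mathcal P_s:\ \beta_0=0}E_P\phi_n+C\rho^2\Big(\frac{n^2}{k\sqrt p}+\frac n{\sqrt k}\Big)+o(1).
$$

*Proof* **The priors.** For $j=0,\dots,k$ let
$$\varphi_j(z)=\cos\{\pi(kz-j)/2\}\,1(|kz-j|<1).$$
On $[0,1]$ at most two of these functions are nonzero at any point, and $\sum_j\varphi_j^2=1$. Under both priors take $m=\sum_jG_j\varphi_j$, with $G_j$ independent $N(0,I_p)$.

Under the null prior, $\beta_0=0$, $g=0$ and $\sigma^2=1$. Under the alternative prior, the coordinates of $\beta_0$ are independent and uniform on $\{\pm\rho/\sqrt p\}$, independently of the $G_j$, and
$$g=-2\beta_0^\top m,\qquad\sigma^2=1-2\rho^2 .$$

**Membership in $\mathcal P_s$.** Each $\varphi_j$ is supported on an interval of length at most $2/k$. Therefore

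$$
\int_0^1mm^\top\preceq\frac2k\sum_jG_jG_j^\top,\qquad\int_0^1(\beta_0^\top m)^4\le\frac4k\sum_j(\beta_0^\top G_j)^4 .
$$

The matrix with rows $G_j^\top$ has norm at most $\sqrt{k+1}+\sqrt p+x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek 2001). So the first bound has norm at most $2+o_p(1)$. The variables $\beta_0^\top G_j$ are independent $N(0,\rho^2)$, so the second bound is $\{12+o_p(1)\}\rho^4$.

At most four terms contribute to an increment of $g$. Each $\varphi_j$ takes values in $[0,1]$ and has total variation at most 2. Hence, with probability tending to one,
$$[g]_s^{1/s}\le2\cdot4^{1/s-1}\sum_j|2\beta_0^\top G_j|^{1/s}\le C_sk\rho^{1/s}.$$
This is at most 1 if $c_s$ is small. Both priors thus give $\mathcal P_s$ probability tending to one. It remains to bound the total variation distance between the two mixtures.

**The conditional laws.** The covariates have the same law under both mixtures and are independent of $\beta_0$. Condition on $Z_1,\dots,Z_n$, and put $\Gamma_{ii'}=\sum_j\varphi_j(Z_i)\varphi_j(Z_{i'})$. The matrix $\Gamma$ is positive semidefinite with unit diagonal, and $\Gamma_{ii'}=0$ if $|Z_i-Z_{i'}|\ge2/k$. So $n_1=\|I-\Gamma\|_F^2$ satisfies $En_1\le4n^2/k$.

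Write the $n\times p$ design matrix as $\mathbf X=\mathbf M+\tilde{\mathbf X}$. The columns of $\mathbf M$ are $N(0,\Gamma)$, those of $\tilde{\mathbf X}$ are $N(0,I)$, and all are independent. Under the alternative, $\mathbf Y=(\tilde{\mathbf X}-\mathbf M)\beta_0+\boldsymbol\varepsilon$.

Let $A=(I-\Gamma)(I+\Gamma)^{-1}$, so that $\|A\|\le1$ and $\|A\|_F^2\le n_1$. Given $\mathbf X$, the matrix $\tilde{\mathbf X}-\mathbf M$ is Gaussian with mean $A\mathbf X$. Its columns are independent, with covariance
$$I+\Gamma-(I-\Gamma)^2(I+\Gamma)^{-1}=2(I-A).$$
Thus, given the covariates and $\beta_0$,

$$
\mathbf Y\sim N(A\mathbf X\beta_0,\ I-2\rho^2A), \tag{22}
$$

whereas $\mathbf Y\sim N(0,I)$ under the null.

**The distance.** Since $\rho\to0$, Pinsker's inequality shows that replacing the covariance in (22) by $I$ costs at most $C\rho^2\sqrt{n_1}$ in total variation.

Let $H=\rho^2\mathbf X^\top A^2\mathbf X/p$. After this replacement, one plus the chi-square divergence of the mixture from $N(0,I)$ equals $E\exp(\epsilon^\top H\epsilon')$, where $\epsilon$ and $\epsilon'$ are independent vectors of random signs. Because $\cosh x\le e^{x^2/2}$, replacing each sign vector in turn by a standard Gaussian vector cannot decrease this expectation. If $\|H\|_F^2\le1/2$, it is therefore at most
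$$\det(I-H^2)^{-1/2}\le\exp(\|H\|_F^2).$$
It follows that the total variation distance is at most $C\|H\|_F$. This bound is trivial when $\|H\|_F^2>1/2$.

Finally, $\mathbf X^\top A^2\mathbf X=\Xi^\top L\Xi$, where $\Xi$ has independent standard normal entries and $L=(I-\Gamma)^2(I+\Gamma)^{-1}$. Both $\operatorname{tr}L$ and $\operatorname{tr}L^2$ are at most $n_1$. Hence

$$
E(\|\Xi^\top L\Xi\|_F^2\mid Z_1,\dots,Z_n)=p(\operatorname{tr}L)^2+(p^2+p)\operatorname{tr}L^2\le pn_1^2+2p^2n_1 .
$$

The two mixtures are thus within $C\rho^2E(n_1/\sqrt p+\sqrt{n_1})$ in total variation. The bound $En_1\le4n^2/k$ completes the proof. □

### Proof of Theorem 3.1

**Sufficiency.** Choose $K,M\to\infty$ so slowly that $K^2Mp^{3/2}=o(n)$ and $K^{2s}n^{1-2s}=o(\sqrt p)$. Take any sequence of laws in $\mathcal P_s$. Rescaling $\omega$ does not change $l$, so we may set $\omega=w=\sigma^{-2}$.

Assumptions 1 and 3 hold with $q=6$, and Assumption 4 follows from (4). Assumption 5 holds because $D_b\le1$ and $E(\beta_0^\top X)^4\le C\|\beta_0\|^4$. Assumption 6 follows from Cauchy–Schwarz and $P(\|X\|^2>Mp)\le C/M$.

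For Assumption 2, suppose that $\|m(z)\|^2\le Mp/4$. Then
$$E(\|X-\psi\|^2\mid Z=z)\le4E\{\|\tilde X\|^21(\|\tilde X\|^2>Mp/4)\}\to0$$
by the exponential tail of the chi-square distribution. So, for large $n$,

$$
\operatorname{Var}(\psi|Z)\succeq\tfrac12\,1\{\|m(Z)\|^2\le Mp/4\}\,I,\qquad P\{\|m(Z)\|^2>Mp/4\}\le4C_0/M. \tag{23}
$$

Assumption 2 follows. Theorems 2.1 and 2.2 give validity and efficiency.

**Necessity.** Suppose that $n^{1-2s}\ge c\sqrt p$ along a subsequence. For small fixed $\tau>0$ set
$$\rho^2=\tau\sqrt{2p}/n,\qquad k=\lfloor(c_s/\rho)^{1/s}\rfloor .$$
Along the subsequence, $k/n\ge c'\tau^{-1/(2s)}$ for large $n$, where $c'$ does not depend on $\tau$. In particular $p=o(k)$, and

$$
\frac{\rho^2n^2}{k\sqrt p}\le C\tau^{1+1/(2s)},\qquad\frac{\rho^2n}{\sqrt k}=\tau\sqrt{2p/k}\to0 .
$$

If efficient tests existed, Lemma A.4 would give
$$\Phi(\tau-z_\alpha)\le\alpha+C\tau^{1+1/(2s)}$$
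for all small $\tau$. This is impossible, because the left side equals $\alpha$ at $\tau=0$ and has a positive derivative there. □

For Remark 2, the function $g$ of the alternative prior has Hölder constant at most $Ck^s\max_j|\beta_0^\top G_j|$. If $k\le n^C$, this is at most $Ck^s\rho\sqrt{\log n}$ with probability tending to one. The necessity argument then applies with $k=\lfloor\{c''/(\rho\sqrt{\log n})\}^{1/s}\rfloor$, for a small $c''>0$.

### Proof of Theorem 3.2

Put $k_n=\rho_n^{-1/s}$. The assumptions give
$$k_n\ge n,\qquad\rho_n^2n^2=k_n\sqrt p,\qquad p\rho_n^2\to0 .$$
For part 1, apply Lemma A.4 with $k=\lceil k_n\rceil$. Its error term is at most
$$C(\rho/\rho_n)^2\{1+(\rho_n^2\sqrt p)^{1/2}\}+o(1)\to0 .$$

For part 2, take any sequence in $\mathcal P_s$ with $\|\beta_0\|\in\{0,\rho\}$, and again set $\omega=\sigma^{-2}$. Here $k/k_n\to\infty$, so $k/n\to\infty$. The number $N$ of blocks satisfies

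$$
EN=kP\{\mathrm{Bin}(n,1/k)\ge2\}\sim\frac{n^2}{2k}\sim\frac{\tau\sqrt{2p}}{\rho^2}\to\infty .
$$

Increasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan 1983). Hence $\operatorname{Var}N\le EN$, and $N/EN\to1$ in probability.

Set $n_*=2EN$. Then $Mp^{3/2}=o(n_*)$ and $n_*\rho^2=O(\sqrt p)$. By symmetry among the cells, the event $\{i\in J\}$ is independent of $(X_i,Z_i)$. This gives the second condition in (18), and the first then follows from (23).

Each cell supplies a block with probability $EN/k$. The squared oscillations of $g$ over the cells sum to at most $k^{1-2s}$. Thus
$$E\sum_bD_b^2\le(EN)k^{-2s}\le C\sqrt p\,\rho_n^2/\rho^2=o(\sqrt p).$$
The remaining assumptions of Lemma A.3 are verified as in the proof of Theorem 3.1. Part 1 of that lemma gives the null limit.

When $\|\beta_0\|=\rho$, Assumption 6 and (18) give

$$
\sum_{i\in J}\omega_i\tilde\chi_i^2=\frac1{2\sigma^2}\sum_{\text{blocks }\{i,j\}}\{\beta_0^\top(X_i-X_j)\}^2+o_p(\sqrt p).
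$$

Given $Z_1,\dots,Z_n$, the leading term is $\rho^2/\sigma^2$ times a noncentral chi-square variable with $N$ degrees of freedom. Since $\sigma^2\le1$, it is at least $N\rho^2\{1-o_p(1)\}=\tau\sqrt{2p}\{1-o_p(1)\}$. Part 2 of Lemma A.3 gives the power bound. The sequence of laws was arbitrary, so both conclusions are uniform. □
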